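# An $O(n+m^{k(k+1)/2+1})$ Algorithm for the $k$-Stage Facility Location Problem on a Tree-Like Network with Fixed $k\ge3$, and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the uncapacitated $k$-stage facility location problem on a tree with $n$ nodes and at most $m$ possible sites per stage, where transportation costs are path lengths. For every fixed $k\ge3$ we solve it exactly in $O(n+m^{k(k+1)/2+1})$ arithmetic operations. For three stages this gives $O(n+m^7)$ in place of the known $O(nm^6)$. The exponent cannot be lowered for any fixed $k\ge3$ unless satisfiability with clauses of unrestricted width can be decided exponentially faster than by exhaustive search. If $k$ is part of the input, the problem is strongly NP-hard even on subdivided stars.

**Keywords:** Multi-level facility location problem · Tree-like network · Polynomial-time algorithm · Conditional lower bound

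## 1 Introduction

In a multistage location problem, a product passes through one facility of each of $k$ stages, for instance a factory, a warehouse and a shop, before it reaches a consumer. One chooses the facilities to open so as to minimize the total cost of opening and transportation. On general networks one stage is already NP-hard, and research has taken two directions.

1. *Exact algorithms for special networks.* The one-stage problem is polynomial on trees [11]. On a path, Gimadi [7] gave an algorithm that is polynomial for any number of stages. On a tree with $n$ nodes and at most $m$ sites per stage, Gimadi and Kurochkin [8] solved the two-stage problem in time $O(nm^3)$. Gimadi and Shevyakov [9] obtained $O(nm^6)$ for three stages, the best bound known to us. They asked whether the dependence on $m$ can be improved, and whether the problem on trees is polynomial for an arbitrary number of stages.

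2. *Approximation algorithms.* For example, the metric problem has a 3-approximation for every $k$ [1].

This article addresses both questions of [9]. Put $K=k(k+1)/2$.

- For every fixed $k\ge3$ the problem on a tree is solvable in $O(n+m^{K+1})$ operations (Theorem 3). For $k=3$ this improves on [9] by a factor of order $\min\{n/m,m^6\}$. The two bounds coincide when $m$ is proportional to $n$.
- Under the hypothesis below, no algorithm has running time $O(n^{K+1-\varepsilon})$ for a fixed $k\ge3$ and $\varepsilon>0$ (Theorem 5). Since $m\le n$, for three stages this excludes both $O(n+m^{7-\varepsilon})$ and $O(nm^{6-\varepsilon})$.
- For arbitrary $k$ the problem is strongly NP-hard (Theorem 4) and W[1]-hard with parameter $k$ (Theorem 5).

**Hypothesis.** There is no $\delta>0$ such that satisfiability of CNF formulas with $\nu$ variables and clauses of *unrestricted width* is decidable in time $(2-\delta)^\nu$ times a polynomial in the formula length.

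The Exponential Time Hypothesis and its strong fixed-width form were reported to be refuted in 2026. Those results are not known to refute the hypothesis above [12]. Our reductions themselves are unconditional.

The states of our algorithm extend the six indices of [9]. We also use Monge matrix searching [2]; similar speed-ups are known for location on a line [10]. The lower bound splits the variables into groups as in [14]. The recursion in Lemma 4 is inspired by lower bounds for parametric shortest paths [4, 13], and Lemma 7 by half-products [3].

## 2 The General Formulation and Definitions

Let $N=\{1,\dots,n\}$ be the node set of a tree with nonnegative edge lengths, and let $c_{ij}$ be the distance between $i$ and $j$. Node $j$ has demand $b_j\ge0$. For $r=1,\dots,k$ we are given a nonempty set $M_r\subseteq N$ of at most $m$ *sites*, with opening costs $g_i^r\ge0$.

For nonempty sets $I^r\subseteq M_r$ of open facilities put
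$$D_{k+1}(v)=0,\qquad D_r(v)=\min_{i\in I^r}\{c_{vi}+D_{r+1}(i)\}.\tag{1}$$
Thus $D_r(v)$ is the length of a shortest *route of stage $r$* from $v$, that is, a walk visiting open facilities of stages $r,\dots,k$ in this order. Clearly $D_r\ge D_{r+1}$. The problem is
$$\sum_{r=1}^k\sum_{i\in I^r}g_i^r+\sum_{j\in N}b_jD_1(j)\to\min.\tag{2}$$
For $k=3$ this is the problem of [9]. Constants in $O(\cdot)$ may depend on $k$.

**The skeleton.** Root the tree at a site. Repeatedly delete a leaf that is not a site and move its demand to its neighbor. This changes (2) by a constant. The sites and the remaining nodes of degree at least three are the *skeleton nodes*. There are $O(m)$ of them, and the paths joining them are the *skeleton edges*. All this is computed in time $O(n)$.

Let $N_v$ be the set of skeleton nodes in the subtree of $v$. If $u$ is the father of $v$ in the skeleton, put
$$\psi_v(y,y')=\sum_j b_j\min\{c_{ju}+y,\;c_{jv}+y'\},$$
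where $j$ runs over the inner nodes of the path from $u$ to $v$.

**Labels.** A *chain of stage $r$* is a tuple $P=(i_r,\dots,i_k)\in M_r\times\dots\times M_k$. Its *head* is $i_r$ and its *tail* is $(i_{r+1},\dots,i_k)$. Put
$$\ell(v,P)=c_{vi_r}+c_{i_ri_{r+1}}+\dots+c_{i_{k-1}i_k}.$$
A *label* $\sigma=(P_1,\dots,P_k)$ consists of one chain of each stage, so there are at most $m^K$ labels. The chain $P_{k+1}$ is empty. For any tuple, $\sigma[r\leftarrow x]$ denotes $\sigma$ with its $r$-th entry replaced by $x$.

A labeling $\sigma(v)=(P_1(v),\dots,P_k(v))$ of the skeleton nodes is *consistent* if the following hold for all $v$ and $r$.

- **(C1)** If the head of $P_r(v)$ is $v$, then its tail is $P_{r+1}(v)$.
- **(C2)** Otherwise, the skeleton neighbor of $v$ in the direction of that head has the same chain of stage $r$.

Let $f_v(\sigma)=+\infty$ if $\sigma$ violates (C1) at $v$. Otherwise let $f_v(\sigma)$ be $b_v\ell(v,P_1)$ plus the sum of $g_v^r$ over those $r$ for which $P_r$ has head $v$. For a son $v$ of $u$, put $\Psi_v(P,P')=\psi_v(\ell(u,P),\ell(v,P'))$. The *cost* of a labeling is
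$$\sum_v f_v(\sigma(v))+\sum_{v\text{ son of }u}\Psi_v(P_1(u),P_1(v)).$$

## 3 Main Statements

Given the open facilities, let $i_r(v)$ be the least-numbered facility attaining the minimum in (1).

**Lemma 1.** *If $u$ lies on the path from $v$ to $i_r(v)$, then $i_r(u)=i_r(v)$.*

*Proof.* Let $i=i_r(v)$. For every $i'$ the triangle inequality gives $c_{ui'}-c_{ui}\ge c_{vi'}-c_{vi}$. So a facility preferred to $i$ at $u$ would also be preferred to it at $v$. ∎

**Theorem 1.** *The least cost of a consistent labeling equals the optimum of (2) on the pruned tree. Opening the heads of the chains of a cheapest consistent labeling gives an optimal solution.*

*Proof.* Given a consistent labeling, let $I^r$ consist of the nodes $v$ that are the head of $P_r(v)$. These are exactly the facilities paid for. If $P_r(v)$ has head $i$, then $P_r(i)=P_r(v)$ by (C2). Hence $i\in I^r$, and the tail is $P_{r+1}(i)$ by (C1). By downward induction on $r$, all chains of the labeling consist of open facilities. So $D_1(v)\le\ell(v,P_1(v))$, and (2) is at most the cost of the labeling.

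Conversely, given a solution, let $P_r(v)$ have head $i_r(v)$ and tail $P_{r+1}(i_r(v))$. Condition (C1) is immediate, and (C2) follows from Lemma 1. We have $\ell(v,P_1(v))=D_1(v)$. An inner node $j$ of a skeleton edge $uv$ satisfies $D_1(j)=\min\{c_{ju}+D_1(u),c_{jv}+D_1(v)\}$. Only open facilities are paid for, each at most once. So the cost of the labeling is at most (2). ∎

## 4 Description of the Algorithm

Let $F_v(\sigma)$ be the least cost of labeling the subtree of $v$, with label $\sigma$ at $v$, subject to (C2) on the edges inside this subtree.

For a chain $P$ of stage $r$, let $A_v(P)=\{P\}$ if the head of $P$ is in $N_v$. Otherwise let $A_v(P)$ consist of $P$ and all chains of stage $r$ with head in $N_v$. For a nonroot node $v$ and $\sigma=(P_1,\dots,P_k)$ define
$$G_v^1(\sigma)=\min_{P'\in A_v(P_1)}\{F_v(\sigma[1\leftarrow P'])+\Psi_v(P_1,P')\},\tag{3}$$
$$G_v^r(\sigma)=\min_{P'\in A_v(P_r)}G_v^{r-1}(\sigma[r\leftarrow P']),\qquad r=2,\dots,k.\tag{4}$$

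**Theorem 2.** *For every skeleton node $u$ and every label $\sigma$,*
$$F_u(\sigma)=f_u(\sigma)+\sum_{v\text{ son of }u}G_v^k(\sigma).\tag{5}$$

*Proof.* On the edge $uv$, condition (C2) says that $P_r(u)=P_r(v)$ unless the head of $P_r(u)$ is outside $N_v$ and the head of $P_r(v)$ is inside. This is the condition $P_r(v)\in A_v(P_r(u))$. It is imposed on each coordinate separately, so (3) and (4) together minimize over exactly the admissible labels of $v$. Once $\sigma$ is fixed, different sons are independent. ∎

## 5 The Algorithms

**Algorithm $\mathcal A$.**

**Step 1.** Build the skeleton. Tabulate the distances and the ancestor relation between its nodes.

**Step 2.** Tabulate $\Psi_v(P,P')$ for all nonroot $v$, all chains $P$ of stage 1, and all $P'\in A_v(P)$.

**Step 3.** Evaluate (3)–(5) from the leaves to the root, storing the minimizers. Choose a cheapest label at the root.

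The inverse **Algorithm $\tilde{\mathcal A}$** follows the stored minimizers down the skeleton and opens the heads of the chains. An inner node of a skeleton edge uses the better of the stage-1 chains at its two ends. A deleted node uses the chain of the node that received its demand.

**Theorem 3.** *For every fixed $k\ge3$, Algorithms $\mathcal A$ and $\tilde{\mathcal A}$ find an optimal solution in $O(n+m^{K+1})$ arithmetic operations and comparisons.*

*Proof.* Correctness follows from Theorems 1 and 2. Step 1 and Algorithm $\tilde{\mathcal A}$ take time $O(n+m^2)$.

*Step 2.* Compute prefix sums of $b_j$ and $b_jc_{ju}$ along every skeleton edge $uv$. Let $y=\ell(u,P)$ and $y'=\ell(v,P')$. If $|y-y'|\ge c_{uv}$, all inner nodes use the same end, and $\Psi_v(P,P')$ is found in constant time. This includes the case $P'=P$. Otherwise one binary search suffices.

A given pair $P\ne P'$ needs a binary search on at most one edge. Indeed, it is tabulated only on edges of the path from the head of $P$ to the head of $P'$. Along this path the function $x\mapsto\ell(x,P)-\ell(x,P')$ is nondecreasing. The inequality $|y-y'|<c_{uv}$ says that this function is negative at $u$ and positive at $v$.

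Step 2 therefore takes time $O(n+m^{2k+1}+m^{2k}\log n)$. This is $O(n+m^{K+1})$, because $2k\le K$ and $m^{2k}\log n\le m^{2k+1}+(\log n)^{2k+1}$.

*Step 3.* It suffices to spend time $O(m^K)$ per skeleton edge. This is clear for (5). In (4), fix all coordinates except the $r$-th. The minimum over chains with head in $N_v$ does not depend on $P_r$, so it is computed once.

In (3), fix $P_2,\dots,P_k$. The candidate $P'=P_1$ is evaluated directly. It remains to find the row minima of the matrix
$$a_{PP'}=F_v(P',P_2,\dots,P_k)+\Psi_v(P,P'),$$
whose rows have heads outside $N_v$ and whose columns have heads inside. Delete the infinite columns. Order the rows by increasing $\ell(u,P)$ and the columns by decreasing $\ell(v,P')$. The sorting is done once per edge.

For $x\le x'$ and $y\le y'$ we have
$$\min\{x,y'\}+\min\{x',y\}\le\min\{x,y\}+\min\{x',y'\}.$$
Hence the matrix is Monge: $a_{ij}+a_{i'j'}\le a_{ij'}+a_{i'j}$ for $i<i'$ and $j<j'$. By [2], the row minima of a Monge matrix with constant-time access to its entries can be found in time linear in the number of rows plus columns. This is $O(m^k)$ for each of at most $m^{K-k}$ choices of $P_2,\dots,P_k$. ∎

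## 6 The Lower Bounds

### 6.1 An Arbitrary Number of Stages

A site is *free* if its opening cost is zero. We may assume that all free sites are open.

A *client* at $v$ has a weight $b\ge0$ and pays $\min_i\{p_i+D_{s_i}(v)\}$ per unit of weight. Here $1\le s_1<\dots<s_l\le k+1$, $s_1\le k$, and $0=p_1<\dots<p_l$. We use only $l\le3$.

**Lemma 2.** *In a network with a free site of every stage, each client can be replaced by a pendant path with $l$ nodes, free sites and one ordinary demand. The objective changes by a known constant.*

*Proof.* Let $\Lambda$ exceed $k$ times the diameter of the network, so that $D_r<\Lambda$ everywhere. For each client attach a path $v,v_1,\dots,v_l$ whose first edge has length $\Lambda$, and put demand $b$ at $v_1$. Give $v_i$ free sites of all stages below $s_i$. Place it at distance $p_i/2$ from $v_1$ if $s_i\le k$, and at distance $\Lambda+p_i$ if $s_i=k+1$.

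No shortest route from an old node enters a new path. Consider a route from $v_1$, and let $v_i$ be the farthest node that it visits before it reaches $v$ or ends. The least length of such a route is $\Lambda+p_i+D_{s_i}(v)$. ∎

**Theorem 4.** *If $k$ is part of the input, the problem is strongly NP-hard, even on subdivided stars with all demands and opening costs in $\{0,1\}$.*

*Proof.* We reduce from Vertex Cover [6] on a graph with vertices $1,\dots,k$. Take a path $o,v_k,\dots,v_0$ with edges of length 2. Give $v_r$ free sites of all stages above $r$ and, if $r\ge1$, a site of stage $r$ with cost 1. Let $C$ be the set of stages whose paid site is open. Then $D_r(o)=2(k+1-r)$ if $r\in C$, and $D_r(o)$ is larger by 2 otherwise.

For each edge $\{r,s\}$ with $r<s$, put at $o$ a client of weight 1 paying $\min\{D_r(o),\,2(s-r)+D_s(o)\}$. Up to a constant, the objective is $|C|$ plus twice the number of edges not covered by $C$. Its minimum is the size of a minimum vertex cover. Lemma 2 yields a subdivided star with polynomially bounded data. ∎

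### 6.2 Gadgets

From now on $k\ge3$ and $q\ge1$ are fixed, and constants may depend on both. Let $B\ge2$ and $Y=B^{kq}-1$. The plan is to use $D_1,\dots,D_k$ as registers that together hold $Kq$ digits in base $B$. A position on a long path supplies $q$ more digits.

A *register vector* is a vector $R\in\{0,\dots,Y\}^k$. A *baseline* is an integer vector $\beta$ whose *gaps* $\beta_r-\beta_{r+1}$, $1\le r\le k$, are at least $10Y$, where $\beta_{k+1}=0$.

A *gadget* for $\beta$ is a tree with sites, clients and a distinguished node $z$, the *port*. The port has no sites or clients, and all its edges have length $2\beta_1$.

Suppose the port is identified with a node of a network at which $D_r(z)=\beta_r+R_r$ for all $r$. No shortest route from that network enters the gadget, since $2\beta_1>D_r(z)$. A route from inside that reaches $z$ and next needs stage $r$ is completed at cost $\beta_r+R_r$. So the least total of opening costs and payments in the gadget depends only on $R$. We call it the *value* of the gadget.

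An integer function $V(R)$ is *constructible with size $s$* if, for every baseline with sufficiently large gaps, some gadget with at most $s$ nodes and clients has value $V$ plus a constant. Gaps of order $Y$ will always suffice.

Sums of constructible functions are constructible, by identifying ports. So are nonnegative integer multiples, by scaling weights and opening costs. The function $\min\{R_1,1\}$ is constructible: take one edge with a client paying $\min\{D_1,3\beta_1+1\}$ at its far end.

**Lemma 3.** *Let $S,T$ be constructible, let $a$ be a stage, and let $X$ be a finite nonempty set. Let $\kappa$ and $w_r$ $(r\ne a)$ be integer functions on $X$, and let $\alpha,\theta:X\to\{0,\dots,Y\}$. Then*
$$\min_{x\in X}\Big\{\kappa(x)+\sum_{r\ne a}(C_r+w_r(x))R_r+T(R[a\leftarrow\alpha(x)])+S(R[a\leftarrow\min\{R_a,\theta(x)\}])\Big\}\tag{6}$$
*is constructible, with size $O(|X|)$ plus the sizes of $S$ and $T$. The integer $C_r$ depends only on $w_r$ and is zero if $w_r=0$.*

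*Proof.* **The tree.** Join the port to a node $p$, and join $p$ to a node $p'$ by a path of length $4Y$. Put
$$\gamma_r=\beta_r+2\beta_1,\qquad \gamma'_a=\gamma_a,\qquad \gamma'_r=\gamma_r+4Y\quad(r\ne a).$$
Attach a gadget for $S$ with baseline $\gamma$ at $p$, and one for $T$ with baseline $\gamma'$ at $p'$. The gaps have decreased by at most $4Y$.

For $x\in X$ put $t_x=2Y+(\theta(x)-\alpha(x))/2$. At distance $t_x$ from $p$ on the path, attach a leaf $x$ by an edge of length
$$\lambda_x=\gamma_a+\theta(x)-t_x\ge\gamma_a-3Y.$$
This leaf is at distance $\gamma_a+\theta(x)$ from $p$ and $\gamma_a+\alpha(x)$ from $p'$. Give it sites of stages $a,\dots,k$.

Say that *$x$ is selected* if all its sites are open and all sites at the other leaves of $X$ are closed. Suppose this is so. For $r\ne a$, the point of the path at distance $t$ from $p$ has $D_r=\gamma_r+t+R_r$. Indeed, for $r<a$ the leaves have no site of stage $r$, and for $r>a$ we have $\lambda_x>\gamma_r+5Y$. Moreover,
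$$D_a(p)=\gamma_a+\min\{R_a,\theta(x)\},\qquad D_a(p')=\gamma_a+\alpha(x).$$
So the two attached gadgets contribute the last two terms of (6).

**The linear terms.** At each leaf $x$, for each $r\ne a$, put a client of weight $\omega_r(x)=\max w_r-w_r(x)$. It pays $D_r$ if $r>a$, and $\min\{D_r,\gamma_r+D_a\}$ if $r<a$.

At the selected leaf these payments are $0$ and $\gamma_r$ respectively. At any other leaf $x'$ the payment is $\lambda_{x'}+t_{x'}+\gamma_r+R_r$, because $D_a(x')\ge\lambda_{x'}+\gamma_a-4Y$. So if $x$ is selected, these clients pay in total
$$e(x)+\sum_{r\ne a}(C_r+w_r(x))R_r,\qquad C_r=\sum_{x'\in X}\omega_r(x')-\max w_r,$$
where $e(x)$ does not depend on $R$.

**Forcing a selection.** Let $\tilde\kappa$ be $\kappa-e$, shifted by a constant so that it is nonnegative. Let $H$ exceed the total payment of all clients introduced so far, including those of $S$ and $T$, when all sites of the gadget are closed and $R=(Y,\dots,Y)$. Take $W>kH+\max\tilde\kappa$.

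Put at $p'$ a client of weight $W$ paying $D_a$. Give every site at leaf $x$ the cost $H$, and add $\tilde\kappa(x)+W(Y-\alpha(x))$ to the cost of its stage-$a$ site. If $x$ is selected, the least total cost is the expression in braces in (6), plus a constant independent of $x$ and $R$.

It remains to show that an optimal solution selects a leaf. A route of stage $a$ from $p'$ has length at least $\gamma_a+4Y$ if it reaches the port without using a site, enters one of the attached gadgets, or visits a leaf and leaves it. Every other route uses all the sites of a single leaf.

Suppose that no leaf has all its sites open. Opening all sites of a leaf $x$ saves at least $W(4Y-\alpha(x))$ and costs at most $kH+\tilde\kappa(x)+W(Y-\alpha(x))$, which is less. So in an optimal solution some leaf is fully open.

Keep a fully open leaf with least $\alpha$, and close all sites at the other leaves of $X$. The client of weight $W$ is unaffected, and the other clients lose less than $H$ in total. Closing even one site saves at least $H$, so none of those sites was open. ∎

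### 6.3 Reading Digits

Write $y=\sum_{j<kq}u_j(y)B^j$ in base $B$. Call a function on $\{0,\dots,Y\}$ *simple* if it has the form
$$\phi(y)=\sum_{j<kq}\Big(\eta_j(u_j(y))+\zeta_j(u_j(y))\cdot(y\bmod B^j)\Big)$$
with integer tables $\eta_j,\zeta_j$. Let $\mathcal J$ be the set of sums $\sum_r\phi_r(R_r)$ with all $\phi_r$ simple. It is an additive group and contains all integer affine functions. Our gadgets will produce unwanted terms from $\mathcal J$, which are canceled in Section 6.4. The *oscillation* of a function is its maximum minus its minimum.

**Lemma 4.** *Let $r\ne a$, $0\le j<kq$, and $\pi:\{0,\dots,B-1\}^2\to\mathbb Z$. There are $J\in\mathcal J$ and a constructible function of size $O(B^2)$ that equals $\pi(u_j(R_r),R_a)+J(R)$ whenever $R_a<B$.*

*Proof.* We use downward induction on $j$, for all $r,a,\pi$ at once. Let the integer $\Delta$ exceed the oscillation of $\pi$. Since $k\ge3$, there is a stage $a'\notin\{r,a\}$.

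Apply the induction hypothesis to $r,a'$ and each $i>j$, and add the results. This gives a constructible $T$ and simple functions $\phi_s$ such that, for $R_{a'}<B$,
$$T(R)=2\Delta R_{a'}\sum_{i>j}B^iu_i(R_r)+\sum_s\phi_s(R_s).$$
For the highest digit, $T=0$.

Use Lemma 3 at stage $a'$, with $S=0$, $\theta=0$, options $x=(u,\xi)\in\{0,\dots,B-1\}^2$, and
$$\alpha=u,\qquad w_r=-2\Delta u,\qquad w_a=-2\Delta\xi,$$
$$\kappa=\pi(u,\xi)+\Delta\big(\xi^2+B^ju^2+(B^j-1)u\big)-\phi_{a'}(u).$$
The other $w_s$ are zero. Put $\rho=R_r\bmod B^{j+1}$. For $R_a<B$, the expression being minimized is a member of $\mathcal J$ independent of $x$, plus
$$\pi(u,\xi)+\Delta(\xi-R_a)^2+\Delta h(u),\qquad h(u)=B^ju^2+(B^j-1)u-2u\rho.$$

The difference $h(u+1)-h(u)=2B^j(u+1)-1-2\rho$ is at most $-1$ for $u<u_j(R_r)$ and at least $1$ otherwise. By the choice of $\Delta$, the minimum is attained at $u=u_j(R_r)$ and $\xi=R_a$. Since $\rho=B^ju_j(R_r)+(R_r\bmod B^j)$, the value $h(u_j(R_r))$ is a simple function of $R_r$.

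The sizes satisfy $s_j\le O(B^2)+\sum_{i>j}s_i$. There are only $kq$ digits, so $s_j=O(B^2)$. ∎

**Lemma 5.** *Let $r\ne a$, $0\le j<kq$, and $\tau:\{0,\dots,B-1\}\to\{0,1\}$. Let $S$ be constructible, with oscillation less than an integer $\Delta$. Then*
$$\Gamma_\tau S(R)=S\big(R[a\leftarrow\tau(u_j(R_r))R_a]\big)+J(R)$$
*is constructible with additional size $O(B^2)$. Here $J\in\mathcal J$ does not involve $R_a$ and is determined by $r,a,j,\Delta$.*

*Proof.* Take $T$ from Lemma 4, with $\pi(u,\xi)=0$ for $u=\xi$ and $\pi(u,\xi)=\Delta$ otherwise. Let $\sum_s\phi_s(R_s)$ be its term from $\mathcal J$. Apply Lemma 3 at stage $a$ with $X=\{0,\dots,B-1\}$, $\alpha(x)=x$, $\theta(x)=Y\tau(x)$, $\kappa=-\phi_a$, and all $w_s=0$. The minimum is attained at $x=u_j(R_r)$, and $J=\sum_{s\ne a}\phi_s(R_s)$. ∎

The $Kq$ pairs $(r,j)$ with $0\le j<q(k-r+1)$ are called *positions*. A register vector is *valid* if its digits at the positions are nonzero and all its other digits are zero.

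**Lemma 6.** *Let a set $E_{r,j}\subseteq\{1,\dots,B-1\}$ be given for each position. Let $\chi(R)=1$ if $u_j(R_r)\in E_{r,j}$ for all positions, and $\chi(R)=0$ otherwise. There are constructible functions $V^0\in\mathcal J$ and $V^1=V^0+\chi$ of size $O(B^2)$.*

*Proof.* Suppose $V^0\in\mathcal J$ and $V^1=V^0+f$ are constructible, and $f$ vanishes whenever $R_a=0$. Take $r\ne a$ and use one common $\Delta$ in Lemma 5. For $i=0,1$,
$$\Gamma_\tau V^i+\Gamma_{1-\tau}V^0=V^0(R)+V^0(R[a\leftarrow0])+2J(R)+i\,\tau(u_j(R_r))f(R).$$
The first three terms lie in $\mathcal J$. So we obtain a pair of the same kind, with $f$ multiplied by $\tau(u_j(R_r))$.

Start from $V^0=0$ and $f=\min\{R_1,1\}$. Using $a=1$, multiply by the indicators of $E_{r,j}$ for all positions with $r\ge2$. The product now vanishes when $R_2=0$, so the positions with $r=1$ can be handled with $a=2$. The final product is $\chi$. Each of the $Kq$ steps at most doubles the size and adds $O(B^2)$. ∎

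### 6.4 The Reduction

The next lemma generates the contents of a register at any prescribed simple cost.

**Lemma 7.** *For every stage $r$ and simple $\phi$ there is a star with center $o_r$, with $O(B^q)$ nodes and clients and with sites of stages $r,\dots,k$ only, that has the following property. Join $o_r$ to any network by an edge longer than a bound depending only on the star. Then every optimal solution opens exactly one site of each stage $r,\dots,k$ in the star. These choices correspond bijectively to the numbers $y$ with $q(k-r+1)$ digits, all nonzero. For such a choice, $D_r(o_r)=(k-r+1)Y+y$, and the cost incurred in the star is $\phi(y)$ plus a constant.*

*Proof.* For each $a=r,\dots,k$ and each number $x$ with $q$ digits, all nonzero, take a leaf $(a,x)$ with one site of stage $a$. Its edge has length $\lambda_{a,x}=(Y+xB^{q(k-a)})/2$ if $a<k$, and $Y+x$ if $a=k$. If exactly the leaves $(a,x_a)$ are open, then
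$$D_a(o_r)=(k-a+1)Y+\rho_a,\qquad \rho_a=\sum_{s\ge a}x_sB^{q(k-s)}.$$
Put $y=\rho_r$. If digit $j$ belongs to the block $x_a$, then $y\bmod B^j$ is $\rho_{a+1}$ plus a function of $x_a$. Hence
$$\phi(y)-y=\sum_{a=r}^k\big(\kappa_a(x_a)+w_a(x_a)\rho_{a+1}\big)$$
for suitable integer tables with $w_k=0$. Each $\rho_{a+1}$ is a sum of functions of single blocks, so by adjusting the tables $\kappa_s$ we may assume that all $w_a\ge0$.

At leaf $(a,x)$ with $a<k$, put a client of weight $w_a(x)$ paying $\min\{D_a,\ \lambda_{a,x}+(k-a+1)Y\}$. It pays the second amount if the leaf is closed, and $Y-\rho_{a+1}$ less if the leaf is open. Put at the center a client of weight 1 paying $D_r$. Give leaf $(a,x)$ the opening cost $H+\kappa_a(x)+Yw_a(x)$. The total cost is then $\phi(y)$ plus a constant.

Choose $H$ so that each opening cost exceeds the largest possible total payment of the leaf clients. If the joining edge is long enough, the central client makes it profitable to open a leaf of every stage $r,\dots,k$. If several leaves of one stage are open, close all but the nearest. Only routes starting at leaves of the star can become longer, so the total cost decreases. ∎

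A *box* is a Cartesian product of subsets of $\{1,\dots,B-1\}$.

**Lemma 8.** *Let $\mu\ge1$ boxes in $\{1,\dots,B-1\}^{(K+1)q}$ be given. In $O(\mu B^{q+2})$ operations one can build a $k$-stage instance on a tree, with $O(\mu B^{q+2})$ nodes and integer data bounded by $(\mu B)^{O(1)}$, whose optimum determines the least number of boxes containing a point.*

*Proof.* Identify the first $Kq$ coordinates with the positions. Number the values of the last $q$ coordinates by $t=1,\dots,Q$, where $Q=(B-1)^q$. A point is then a pair $(y,t)$ with $y$ a valid register vector.

**The functions.** Apply Lemma 6 to the first $Kq$ factors of each box. For given $t$, take $V^1$ for the boxes whose last $q$ factors contain $t$, take $V^0$ for the other boxes, and add. This gives a constructible function $V+\chi_t$, where:

- $V=\sum_r\phi_r(R_r)\in\mathcal J$ is constructible and independent of $t$;
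- $\chi_t(y)$ is the number of boxes containing $(y,t)$ when $y$ is valid;
- $\chi_t(R)=0$ if $R_1=0$ or $R_2=0$.

Constants are immaterial, so assume $\phi_r(0)=0$. Put $\bar R_r=\min\{R_r,1\}$.

Apply Lemma 5 to $V$ with $a=1$, $r=2$, $j=0$ and $\tau(u)=\min\{u,1\}$. Then replace $R_2$ by $\bar R_2$, using Lemma 3 with a single option and $\theta=1$. Do the same with stages 1 and 2 exchanged. We obtain constructible functions
$$U_1=\bar R_2\,\phi_1(R_1)+d_1\bar R_2+J_1,\qquad U_2=\bar R_1\,\phi_2(R_2)+d_2\bar R_1+J_2,$$
where $d_1,d_2$ are integers and $J_1,J_2\in\mathcal J$ involve only $R_3,\dots,R_k$. The function
$$Z_t=V+\chi_t+(Q-t)U_1+(t-1)U_2$$
is constructible with size $O(\mu B^2)$. For valid $y$,
$$\sum_{s<t}Z_s(y[2\leftarrow0])+Z_t(y)+\sum_{s>t}Z_s(y[1\leftarrow0])=\chi_t(y)+e_t+\sum_r\Phi_r(y_r),\tag{7}$$
where $e_t$ is independent of $y$, and the $\Phi_r$ are simple and independent of $t$. Indeed, $\phi_1(y_1)$ has coefficient $t+(Q-t)=Q$, and $\phi_2(y_2)$ has coefficient $(Q-t+1)+(t-1)=Q$. The terms in $y_3,\dots,y_k$ do not depend on $t$, and the terms with $d_1,d_2$ do not depend on $y$.

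**The network.** Take a path $p_0,z_1,p_1,\dots,z_Q,p_Q$, from left to right, with edges of length $Y$. For each $r$ take the star of Lemma 7 for $-\Phi_r$. Join $o_2$ to $p_Q$ and every other $o_r$ to $p_0$. The joining edge of $o_r$ has length $(k-r+1)L$.

For $v$ on the path put $\beta_r(v)=c_{vo_r}+(k-r+1)Y$. The gaps of $\beta(v)$ are at least $L-2QY$. Choose $L>(2Q+k+1)Y$ large enough for Lemma 7 and for the gadgets of all $Z_t$. By Lemma 7 we may assume that the stars choose a valid vector $y$. Sites of stage $r$ occur only in the stars $o_s$ with $s\le r$, and those with $s<r$ are too far away. So at this point $D_r(v)=\beta_r(v)+y_r$ on the path.

A *switch of stage $a$ at $v$* is a leaf at distance $\beta_a(v)$ from $v$, with a site of stage $a$ and free sites of all later stages. It does not affect $D_r$ on the path for $r\ne a$. When open, it offers a path node $v'$ a route of stage $a$ of length $c_{v'v}+\beta_a(v)$. This equals $\beta_a(v')$ if $v$ lies on the way from $v'$ to $o_a$, and is at least $\beta_a(v')+2Y$ otherwise. Thus an open switch sets register $a$ to zero at $v$ and beyond, as seen from $o_a$, and changes nothing else.

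Let $W$ exceed $2\max_t|e_t|$ plus the sum of the oscillations of all $Z_t$. For $t=1,\dots,Q$ add:

- a switch of stage 1 with index $t$ at $p_t$, of cost $W(Q-t)+e_Q-e_t$;
- a switch of stage 2 with index $t$ at $p_{t-1}$, of cost $W(t-1)$;
- a gadget for $Z_t$ with baseline $\beta(z_t)$ at $z_t$;
- a client of weight $2W$ at $p_t$ paying $\min\{D_1,\ \beta_1-\beta_2+D_2,\ \beta_1+1\}$, where $\beta=\beta(p_t)$.

The last payment equals $\beta_1+\min\{R_1,R_2,1\}$, where $R$ is the register vector at $p_t$.

**The optimum.** All switch costs are nonnegative, and one switch of each of the two stages is free. Let $t_1$ be the least index of an open switch of stage 1, and $t_2$ the greatest index of an open switch of stage 2. The other switches have no effect, so we may assume that nothing is paid for them.

At $z_s$, register 1 holds $y_1$ if $s\le t_1$ and zero otherwise. Register 2 holds $y_2$ if $s\ge t_2$ and zero otherwise. At $p_s$ both registers are nonzero exactly when $t_2\le s<t_1$. So, up to a constant, the switches and the clients on the path cost
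$$-W(t_1-t_2)+2W\max\{0,t_1-t_2\}-e_{t_1}=W|t_1-t_2|-e_{t_1}.$$
By the choice of $W$, an optimal solution has $t_1=t_2=t$ for some $t$, and every $t$ is available. The gadgets then contribute (7). The stars cancel $\sum_r\Phi_r(y_r)$, and the switches cancel $e_t$. Hence the optimum is $\min_{y,t}\chi_t(y)$ plus a constant.

**The size.** There are $O(Q\mu B^2+B^q)$ nodes and clients. The free switch of stage 1 has free sites of all stages, so Lemma 2 gives an ordinary instance.

The parameters are chosen in this order: the functions $Z_t$, the stars, $L$, and the gadgets. Lemma 3 is nested to a depth bounded in terms of $k$ and $q$. Each large parameter needs only to exceed an explicit polynomial in the sizes and the numbers chosen earlier. So all numbers are $(\mu B)^{O(1)}$. A simple function is stored in $O(B)$ table entries, and the additive constants are accumulated during the construction. The number of operations is therefore $O(\mu B^{q+2})$. Finally, doubling all lengths and opening costs makes them integers. ∎

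**Theorem 5.** *(a) Suppose that for some fixed $k\ge3$ and $\varepsilon>0$ the $k$-stage problem on trees with integer data is solvable in time $n^{K+1-\varepsilon}$ times a polynomial in the bit length of the largest number. Then, for some $\delta>0$, MAX-SAT with $\nu$ variables and clauses of unrestricted width is solvable in time $(2-\delta)^\nu$ times a polynomial in the formula length. In particular, the Hypothesis fails.*

*(b) The problem on trees is W[1]-hard with parameter $k$.*

*Proof.* (a) Assume $\varepsilon\le1$ and fix $q>2(K+1)/\varepsilon$. Split the variables into $(K+1)q$ groups of size $s=\lceil\nu/((K+1)q)\rceil$, adding dummy variables if necessary. Put $B=2^s+1$, and identify the assignments of each group with $1,\dots,B-1$.

The assignments that falsify a clause form a box. So Lemma 8 gives the least number of falsified clauses in time $B^{(q+2)(K+1-\varepsilon)}$ times a polynomial in the formula length. The claim follows because $(q+2)(K+1-\varepsilon)<q(K+1)$ and $B^{q(K+1)}=O(2^\nu)$.

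(b) Clique is W[1]-hard with the clique size as parameter [5]. After adding universal vertices, we may assume that this size is $K+1$ for some $k\ge3$. Take $q=1$ and let the graph have vertices $1,\dots,B-1$. For each pair of coordinates and each ordered pair of equal or nonadjacent vertices, take the box that fixes these coordinates to these vertices. A point lies in no box exactly when it lists a clique. Lemma 8 gives an instance with $O(B^5)$ nodes and numbers of $O(\log B)$ bits, where the constants are computable functions of $k$. ∎

## 7 Conclusion

For every fixed $k\ge3$, the $k$-stage facility location problem on a tree is solvable in $O(n+m^{k(k+1)/2+1})$ operations, which is $O(n+m^7)$ for three stages. The exponent is optimal under the hypothesis on satisfiability with unrestricted clause width. With an arbitrary number of stages the problem is strongly NP-hard on subdivided stars, although it is polynomial on paths.

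The lower bound uses a third stage in Lemma 4, so it does not cover $k=2$. Determining the best exponent for the two-stage problem remains open.
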